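# A short proof of asymptotic normality and decorrelation for the wavelet-Fisz transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the theorem of Fryźlewicz and Nason on the wavelet-Fisz (or Haar-Fisz) transform of $N=2^J$ independent Poisson counts with common mean $\lambda$. The theorem says that the transformed elements are asymptotically uncorrelated as $\lambda\to\infty$ and $\lambda/N\to0$. It also says that, after the sample mean is subtracted, they are asymptotically standard normal as $\lambda,N\to\infty$.

We write each element as a sum of normalized differences of nested local means. When the random normalizers are replaced by $\sqrt\lambda$ the sum telescopes, and the root mean square error of this replacement is at most $1/\sqrt\lambda$, whatever the number of scales. Both parts of the theorem follow from this one inequality. The same proof gives joint normality of any fixed number of elements and an explicit bound on the correlations.

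**Keywords:** Poisson counts, Haar-Fisz transform, variance stabilization, telescoping sum, asymptotic normality

## 1 Introduction

A common way to denoise Poisson data is to make the noise roughly Gaussian and then apply a Gaussian smoother. The square-root transformation of Anscombe (1948) does this one observation at a time. Fryźlewicz and Nason (2002), published in revised form as Fryzlewicz and Nason (2004), proposed instead to divide each Haar detail coefficient by the square root of the matching local mean and then invert the Haar transform. Their theoretical justification is a pair of propositions for constant intensity, one on decorrelation and one on normality. The proofs work scale by scale. They start from the theorem of Fisz (1955) that $(P-Q)/\sqrt{P+Q}$ is asymptotically standard normal when $P$ and $Q$ are independent Poisson variables whose means grow with ratio tending to one.

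Later work has mostly widened the setting. Schmidt and Xu (2008) establish weak convergence results for inhomogeneous Poisson signals, and theirs is the closest subsequent work that we know. Jansen (2006) extends the normalization to other wavelets by conditioning on local totals. Fryzlewicz (2008) allows an unknown variance function, and Fryzlewicz (2018) replaces the Fisz ratios by likelihood ratio statistics. The main theorems of the last two papers concern estimation error.

In this article we prove the two original propositions under their original hypotheses. The idea is to compare each transformed element directly with the standardized count in the same position. Those counts are already independent and asymptotically normal, so it is enough to bound the difference. This has the following advantages.

1. One estimate gives both propositions.
2. No limit theorem is applied to a wavelet coefficient. In particular, Fisz's theorem is not used.
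3. No correlation between scales is computed.
4. The estimate holds for every $\lambda$ and $N$, so the double limit needs no truncation argument.

The ingredients are not new. Viewing a Haar expansion as the increments of nested dyadic averages is classical. Replacing a random denominator by its deterministic counterpart is the usual way to treat a ratio such as Fisz's. The binomial splitting of a Poisson total underlies the multiscale methods of Kolaczyk (1999), Timmermann and Nowak (1999) and Jansen (2006), and the coupling of Brown et al. (2004). Our contribution is to make the replacement at all scales at once, in mean square, so that the sum collapses. We have not seen this argument elsewhere.

Section 2 defines the transform and states the results. Section 3 compares the argument with the original one, and Section 4 concludes. The proofs are in the appendix.

## 2 The wavelet-Fisz transformation

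### 2.1 The Algorithm

Let $\mathbf v=(v_0,\dots,v_{N-1})$ have nonnegative entries, where $N=2^J$ and $J\ge1$. We use the convention $0/0=0$ throughout. The transform $\mathbf u=\mathcal F\mathbf v$ is computed in three steps, in each of which $l$ ranges over $0,\dots,2^{J-k}-1$.

1. Put $s^0_n=v_n$. For $k=1,\dots,J$, form the smooth and detail coefficients
$$
s^k_l=\tfrac12\big(s^{k-1}_{2l}+s^{k-1}_{2l+1}\big),\qquad d^k_l=\tfrac12\big(s^{k-1}_{2l}-s^{k-1}_{2l+1}\big).
$$

2. Normalize the details: $f^k_l=d^k_l/\sqrt{s^k_l}$.

3. Put $t^J_0=s^J_0$. For $k=J,\dots,1$, set
$$
t^{k-1}_{2l}=t^k_l+f^k_l,\qquad t^{k-1}_{2l+1}=t^k_l-f^k_l .
$$
The output is $u_n=t^0_n$.

### 2.2 An Example — 8 Data Points

Take $N=8$ and $n=5$. The means over the dyadic blocks containing position 5 are
$$
a_0=v_5,\qquad a_1=\frac{v_4+v_5}{2},\qquad a_2=\frac{v_4+\dots+v_7}{4},\qquad a_3=\frac{v_0+\dots+v_7}{8},
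$$
and the algorithm returns
$$
u_5=a_3+\frac{a_2-a_3}{\sqrt{a_3}}+\frac{a_1-a_2}{\sqrt{a_2}}+\frac{a_0-a_1}{\sqrt{a_1}}.
$$
The three numerators add up to $v_5-a_3$. For large counts of constant intensity, the three denominators have ratios close to one.

### 2.3 The Formula

Fix $n$, and let $a_k=s^k_{\lfloor n/2^k\rfloor}$ be the mean of $\mathbf v$ over the dyadic block of length $2^k$ containing $n$. Thus $a_0=v_n$ and $a_J$ is the overall mean. By step 1,
$$
s^{k-1}_{2l}-s^k_l=d^k_l\qquad\text{and}\qquad s^{k-1}_{2l+1}-s^k_l=-d^k_l .
$$
So in either half of the block, the amount that step 3 adds at level $k$ on the way to position $n$ is $(a_{k-1}-a_k)/\sqrt{a_k}$. Hence
$$
u_n=a_J+\sum_{k=1}^{J}\frac{a_{k-1}-a_k}{\sqrt{a_k}}. \tag{1}
$$
If $a_k=0$ then $a_{k-1}=0$ too, and the corresponding term is zero.

From now on $\mathbf V=(V_0,\dots,V_{N-1})$ consists of i.i.d. Poisson variables with mean $\lambda>0$. Its sample mean is $\bar V$, and $\mathbf U=\mathcal F\mathbf V$. As in Fryźlewicz and Nason (2002), we put
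$$
M=\bar V-\lambda,\qquad X_n=U_n-\bar V .
$$
The next two propositions contain theirs and carry the same numbers. The bound (2) and the joint convergence are additions. All indices may vary with $\lambda$ and $N$.

**Proposition 2.1** *For $m\ne n$,*
$$
\operatorname{cor}(U_m,U_n)\to0\quad\text{as}\quad\lambda\to\infty\ \text{ and }\ \lambda/N\to0 .
$$
*More precisely, if $\delta=\lambda^{-1/2}+N^{-1/2}+(\lambda/N)^{1/2}$ is less than one, then*
$$
|\operatorname{cor}(U_m,U_n)|\le\frac{2\delta+\delta^2}{(1-\delta)^2}. \tag{2}
$$

**Proposition 2.2** *For every $n$ we have $U_n-\lambda=M+X_n$, where*
$$
M\xrightarrow{d}0\ \text{ as }\ \lambda/N\to0,\qquad X_n\xrightarrow{d}N(0,1)\ \text{ as }\ (\lambda,N)\to(\infty,\infty).
$$
*The second limit requires no relation between $\lambda$ and $N$. In that limit, for fixed $r$ and distinct $n_1,\dots,n_r$, we also have $(X_{n_1},\dots,X_{n_r})\xrightarrow{d}N(0,I_r)$.*

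Both propositions follow from the lemma below. We write $\|Y\|=(\mathbb EY^2)^{1/2}$, and we let $Z_n=(V_n-\lambda)/\sqrt\lambda$ be the standardized counts, which are i.i.d. with mean zero and variance one.

**Lemma 2.3** *For all $\lambda>0$, $N=2^J$ and $0\le n<N$,*
$$
\Big\|X_n-\frac{V_n-\bar V}{\sqrt\lambda}\Big\|\le\frac1{\sqrt\lambda},
\qquad\text{and hence}\qquad
\|X_n-Z_n\|\le\frac1{\sqrt\lambda}+\frac1{\sqrt N}. \tag{3}
$$

## 3 Comparison with the original proof

For decorrelation, Fryźlewicz and Nason (2002) first show that coefficients at different scales are orthogonal. They then locate the first binary digit at which $m$ and $n$ differ, split $U_m$ and $U_n$ into shared, opposite and independent parts, and estimate the variances of the shared and opposite parts. For normality, they truncate the sum over scales and control the tail by Chebyshev's inequality. Fisz's theorem is applied to the remaining terms, and the two limits are reconciled through upper and lower bounds on survival functions.

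That route needs more than the marginal weak convergence in Fisz's theorem. It also needs convergence of the variances of the Fisz ratios, and their joint convergence across scales, which does not follow from orthogonality alone.

None of these steps occurs in our proof. Apart from the triangle and Cauchy–Schwarz inequalities and Slutsky's lemma, it uses two textbook facts.

- If $P$ and $Q$ are independent Poisson variables with equal means then, given $P+Q=s$, the variable $P$ is binomial with parameters $s$ and $1/2$.
- A standardized Poisson variable tends in distribution to $N(0,1)$ as its mean tends to infinity.

This comparison is with the 2002 text. We have not compared our argument line by line with the proofs of Schmidt and Xu (2008), and we make no claim about their inhomogeneous setting.

## 4 Conclusions

For constant intensity, each mean-corrected element of the wavelet-Fisz transform lies within $\lambda^{-1/2}+N^{-1/2}$, in root mean square, of the standardized count in the same position. Its asymptotic properties are therefore inherited from the counts themselves. This also shows a limit of the two propositions. They describe behaviour that plain standardization shares, so they cannot by themselves explain the good performance reported for the transform at low intensities.

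**Future ideas.** Formula (1) is purely algebraic, and it remains valid when $\sqrt{a_k}$ is replaced by another function of the local mean. The same comparison may therefore be useful for Haar-Fisz transforms designed for other noise distributions. We have not pursued this here.

## Appendix: Proofs

### Proof of 2.3

**Proof.** Let $A_k$ be the mean of $\mathbf V$ over the dyadic block of length $2^k$ containing $n$. Then $\mathbb EA_k=\lambda$ and $\operatorname{Var}(A_k)=2^{-k}\lambda$. For $1\le k\le J$ put
$$
W_k=\frac{A_{k-1}-A_k}{\sqrt{A_k}}.
$$
Formula (1) gives $X_n=\sum_k W_k$, while telescoping gives $V_n-\bar V=\sum_k(A_{k-1}-A_k)=\sum_k W_k\sqrt{A_k}$. Therefore
$$
X_n-\frac{V_n-\bar V}{\sqrt\lambda}=\sum_{k=1}^J W_k\Big(1-\sqrt{A_k/\lambda}\Big). \tag{4}
$$

Let $P$ and $Q$ be the totals of the two halves of the $k$th block, with $P$ the total of the half containing $n$. Then $A_k=2^{-k}(P+Q)$ and $A_{k-1}-A_k=2^{-k}(P-Q)$, so
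$$
W_k^2=2^{-k}\,\frac{(P-Q)^2}{P+Q}.
$$
Given $P+Q=s$, the variable $P$ is binomial$(s,1/2)$, so $(P-Q)^2=4(P-s/2)^2$ has conditional mean $s$. Thus $\mathbb E(W_k^2\mid A_k)\le2^{-k}$, with equality unless $A_k=0$. Since $|1-\sqrt x|\le|1-x|$ for $x\ge0$, conditioning on $A_k$ yields
$$
\mathbb E\Big[W_k^2\Big(1-\sqrt{A_k/\lambda}\Big)^2\Big]\le2^{-k}\,\mathbb E\big(1-A_k/\lambda\big)^2=\frac{4^{-k}}{\lambda}.
$$
By the triangle inequality, the norm of (4) is at most $\sum_{k\ge1}2^{-k}\lambda^{-1/2}=\lambda^{-1/2}$. This is the first bound in (3). The second follows because $(V_n-\bar V)/\sqrt\lambda=Z_n-M/\sqrt\lambda$ and $\|M\|=(\lambda/N)^{1/2}$. $\square$

### Proof of 2.1

**Proof.** Write $U_n=\lambda+Z_n+T_n$, where $T_n=M+(X_n-Z_n)$. By (3), $\operatorname{sd}(T_n)\le\|T_n\|\le\delta$. The variables $Z_m$ and $Z_n$ are independent with variance one, so the Cauchy–Schwarz and triangle inequalities give
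$$
|\operatorname{cov}(U_m,U_n)|\le2\delta+\delta^2,\qquad \operatorname{sd}(U_m),\ \operatorname{sd}(U_n)\ge1-\delta .
$$
This proves (2). If $\lambda\to\infty$ and $\lambda/N\to0$, then $N\to\infty$, and so $\delta\to0$. $\square$

### Proof of 2.2

**Proof.** The decomposition holds by definition, and $\mathbb EM^2=\lambda/N$ gives the first limit. The variables $Z_{n_1},\dots,Z_{n_r}$ are independent standardized Poisson variables whose law depends only on $\lambda$. They therefore converge jointly to $N(0,I_r)$ as $\lambda\to\infty$. By (3), each difference $X_{n_i}-Z_{n_i}$ tends to zero in mean square as $(\lambda,N)\to(\infty,\infty)$. Slutsky's lemma completes the proof. $\square$

## References

Anscombe, F. J. (1948), The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, **35**, 246–254.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004), Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Annals of Statistics*, **32**, 2074–2097.

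Fisz, M. (1955), The limiting distribution of a function of two independent random variables and its statistical application. *Colloquium Mathematicum*, **3**, 138–146.

Fryzlewicz, P. (2008), Data-driven wavelet-Fisz methodology for nonparametric function estimation. *Electronic Journal of Statistics*, **2**, 863–896.

Fryzlewicz, P. (2018), Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263.

Fryźlewicz, P. and Nason, G. P. (2002), A wavelet-Fisz algorithm for Poisson intensity estimation. Manuscript dated 24 June 2002, University of Bristol.

Fryzlewicz, P. and Nason, G. P. (2004), A Haar-Fisz algorithm for Poisson intensity estimation. *Journal of Computational and Graphical Statistics*, **13**, 621–638.

Jansen, M. (2006), Multiscale Poisson data smoothing. *Journal of the Royal Statistical Society, Series B*, **68**, 27–48.

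Kolaczyk, E. D. (1999), Bayesian multiscale models for Poisson processes. *Journal of the American Statistical Association*, **94**, 920–933.

Schmidt, T. and Xu, L. (2008), Some limit results on the Haar-Fisz transform for inhomogeneous Poisson signals. *Zeitschrift für Analysis und ihre Anwendungen*, **27**, 483–497.

Timmermann, K. E. and Nowak, R. D. (1999), Multiscale modeling and estimation of Poisson processes with application to photon-limited imaging. *IEEE Transactions on Information Theory*, **45**, 846–862.
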